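# Approximate Markov Blankets on a Torus: Near-Reflexes in Generic Environments if Action Is Bounded, Arbitrary Behaviour if It Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The free energy principle assumes that, at steady state, the internal and external coordinates of a Langevin system are independent given the sensory and active coordinates. Biehl, Pollock and Kanai showed that the sensorimotor coupling structure does not imply this. A natural response is to require the independence only approximately. We determine what that requirement implies for smooth systems on a torus with additive, non-degenerate noise. Let $I$ be the conditional mutual information across the blanket.

First, fix a bound on the drift of the active coordinates. For an open and dense set of environments, every agent obeying the bound is within $C\sqrt I$ of a memoryless reflex, in the sense of multi-time correlations of smooth observables. Its internal coordinates also change the estimate of any such past observable by at most $C\sqrt I$ on average. The constant does not depend on the time lags, or on the number or dynamics of the internal coordinates. The exponent in the bound on memory is optimal.

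Second, drop the bound on the drift. Then, in every environment, every agent can be imitated arbitrarily well by one for which $I$ is arbitrarily small and whose internal coordinates encode the posterior over external coordinates with arbitrarily small average error.

## Overview

The free energy principle [1–4] proposes that the internal coordinates of a system with a Markov blanket appear to perform Bayesian inference. Biehl, Pollock and Kanai [5] pointed out that "Markov blanket" has two meanings in this literature, one dynamical and one statistical, and that neither implies the other. They also showed that the original argument does not make the internal "beliefs" close to the posterior. They left open whether these problems can be repaired.

Later work confirmed that the statistical blanket is fragile. It holds only for special parameters in weakly coupled linear systems [6]. Sparsity of the drift guarantees no conditional independence beyond what marginal independence implies [7]. Numerically, the conditional mutual information across a blanket grows away from equilibrium [8]. In reply, it has been argued that large sparse systems are likely to have blankets, at least approximately [9, 10]. Virgo, Rosas and Biehl [11] gave informal reasons to condition on the sensorimotor history instead. The resulting blanket on path space is developed in [12].

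We ask what follows if the statistical blanket holds approximately. We allow the agent to be nonlinear, of any dimension, and tuned to its environment in any way. The works above give no bound on the memory or behaviour of such an agent in terms of the error in the blanket.

The system is
$$dx=f(x)\,dt+\sqrt{2\Gamma}\,dW,\qquad x=(\psi,s,a,\lambda),\tag{1}$$
with non-empty groups of external, sensory, active and internal coordinates. We write
$$b=(s,a),\qquad y=(\psi,b),\qquad z=(b,\lambda),$$
and let $d$ and $n_b$ be the dimensions of $y$ and $b$.

Throughout, every coordinate takes values in $\mathbb R/2\pi\mathbb Z$ and $f$ is smooth. The matrix $\Gamma$ is block diagonal. It is the identity on $y$ and an arbitrary constant positive definite matrix $\Gamma_\lambda$ on $\lambda$. The system is then ergodic, with a smooth positive density $p^*$. Densities are taken relative to the uniform probability measure, and $\mathbb E$ refers to the stationary process.

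The two notions of blanket separated in [5] are as follows.

**Condition 1.** The components $f_\psi,f_s$ depend only on $y$, and the components $f_a,f_\lambda$ depend only on $z$.

**Condition 2.** $p^*(\psi,\lambda|b)=p^*(\psi|b)\,p^*(\lambda|b)$.

We always assume Condition 1. We measure the failure of Condition 2 by
$$I=I(\Psi;\Lambda\,|\,S,A)=\mathbb E\ln\frac{p^*(\psi|b,\lambda)}{p^*(\psi|b)}.$$

We call $(f_\psi,f_s)$ the *environment* and $(n_\lambda,\Gamma_\lambda,f_a,f_\lambda)$ the *agent*. The agent's *strength* is $\sup|f_a|$, and its *behaviour* is the law of the stationary process $y$. Our main results are these.

- In a generic environment, an agent of bounded strength has memory at most $C\sqrt I$, and its behaviour is within $C\sqrt I$ of that of a reflex (Theorem 1 and Observation 2). Both are measured with smooth observables.
- The exponent in the bound on memory is optimal, and some assumption on the environment is needed (Observation 4).
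- Without a bound on strength, any agent in any environment can be imitated by one that has an approximate blanket and approximately correct beliefs (Theorem 2).
- Consequently, in a generic environment, the limits of behaviours with $I\to0$ are all Markov processes if strength stays bounded. If it does not, they include every behaviour (Observation 5).

## 1. The Reflex of an Agent

Given an agent, put $\alpha(b)=\mathbb E[f_a|b]$. Its *reflex* is the diffusion
$$dy=\bar f(y)\,dt+\sqrt2\,dW,\qquad \bar f=(f_\psi,f_s,\alpha),$$
which has no internal coordinates. We write $\bar p$ for its ergodic density and $\bar{\mathbb E}$ for its stationary expectation. The adjoint of its generator in $L^2(\bar p)$ is
$$\check L=\Delta_y+\beta\cdot\nabla_y,\qquad \beta=2\nabla\ln\bar p-\bar f.$$
Thus $\beta$ is the drift in reversed time, and $(e^{\tau\check L}g)(y_0)=\bar{\mathbb E}[g(y_{-\tau})|y_0]$.

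We use four standard facts. Fix the exponent $r=4d$.

**(F1)** A marginal of an invariant density is invariant for the diffusion whose drift is the conditional mean of the original drift. This follows by integrating the Fokker–Planck equation.

**(F2)** Let $p$ and $\pi$ be invariant for drifts $F$ and $F_0$, with the same $\Gamma$. Then
$$\int \nabla\ln\tfrac p\pi\cdot\Gamma\,\nabla\ln\tfrac p\pi\;p\;\le\;\int(F-F_0)\cdot\Gamma^{-1}(F-F_0)\,p .$$
Indeed, testing the equation for $p$ with $\ln(p/\pi)$ shows that the left side equals $\int(F-F_0)\cdot\nabla\ln(p/\pi)\,p$. Cauchy–Schwarz finishes the proof. See [13] for estimates of this type.

**(F3)** Suppose a smooth probability density solves $\Delta p=\operatorname{div}(Fp)$ on a torus of dimension at most $d$. Then $p$, $1/p$ and $\|\nabla p\|_{L^r}$ are bounded in terms of $d$ and $\|F\|_\infty$. This follows from the Harnack and Calderón–Zygmund inequalities [14]. A density bounded above and below satisfies Poincaré and logarithmic Sobolev inequalities, with constants determined by those bounds [15].

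**(F4)** If $\Delta v+c_1\cdot\nabla v+c_0v=S$ on such a torus, then
$$\|v\|_{W^{2,r}}\le C(\|S\|_{L^r}+\|v\|_{L^r}),$$
where $C$ depends only on $d$ and the $L^r$ norms of $c_0,c_1$. This follows from the Calderón–Zygmund inequality and the interpolation $\|v\|_{C^1}\le\epsilon\|v\|_{W^{2,r}}+C_\epsilon\|v\|_{L^r}$. Also, $W^{2,r}$ is an algebra and embeds in $C^{1,3/4}$.

Comparing an agent with its reflex at a single time is easy.

**Observation 1.** *Let $p'(x)=\bar p(\psi|b)\,p^*(z)$. For an agent of strength at most $K$,*
$$D_{KL}[p^*(Y)\|\bar p]+D_{KL}[p^*\|p']\le CI,$$
*where $C$ depends only on $K$ and the environment.*

*Proof.* By (F1), $p^*(y)$ is invariant for the drift $(f_\psi,f_s,\mathbb E[f_a|y])$. Pinsker's inequality gives $\mathbb E\big|\mathbb E[f_a|y]-\alpha\big|^2\le2K^2I$. So (F2) and (F3) bound the first divergence. The second equals $I+\mathbb E\ln\big(p^*(\psi|b)/\bar p(\psi|b)\big)$, which is at most $I$ plus the first. ∎

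This says nothing yet about dynamics. The internal coordinates might store, and later act on, parts of the past that are irrelevant to the present value of $\psi$.

## 2. Revealing Environments

The next condition excludes this possibility. It says that recent motion of the blanket, in any direction, is evidence about the external coordinates.

**Condition 3 (revealing at strength $K$).** There is $c_*>0$ such that, for every smooth $\alpha$ with $|\alpha|\le K$, the reversed drift of the corresponding reflex satisfies
$$\operatorname{Var}_\psi\big(\xi\cdot\beta_b(\psi,b)\big)\ge c_*\quad\text{for all $b$ and all unit vectors }\xi\in\mathbb R^{n_b}.$$
The variance is taken with $\psi$ uniform.

This is a condition on the environment alone. It is generic even among sparsely coupled environments.

A *wiring* specifies the coordinates on which each component of $(f_\psi,f_s)$ may depend. Call it *admissible* if:

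- each component may depend on its own coordinate;
- each sensory coordinate may read at least one external coordinate;
- each active coordinate may drive at least one external coordinate.

The unrestricted wiring is admissible. So is the loop $f_\psi(\psi,a)$, $f_s(\psi,s)$.

**Observation 2.** *Fix an admissible wiring. For each $K$, the environments that are revealing at strength $K$ contain an open and dense set in the $C^\infty$ topology. Hence a residual set of environments is revealing at every strength.*

*Proof.* See Appendix B. We add small, rapidly oscillating couplings, and show that no bounded $\alpha$ can cancel their contribution to $\beta_b$. The last claim follows by intersecting over integer $K$. ∎

## 3. Bounded Action

An *observable of order $n$* is a product
$$G=\prod_{i=1}^n g_i(y_{t_i}),\qquad t_1\le\dots\le t_n\le0,\qquad\|g_i\|_{C^2}\le1.$$
The agent's *memory* of $G$ is
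$$\operatorname{Mem}(G)=\mathbb E\,\big|\,\mathbb E[G|b_0,\lambda_0]-\mathbb E[G|b_0]\,\big|.$$
It measures what the internal coordinates add to the present blanket when the past is being estimated.

**Theorem 1.** *Let the environment be revealing at strength $K$. For each $n$ there is a constant $C$, depending only on the environment, $K$ and $n$, such that every agent of strength at most $K$ and every observable $G$ of order $n$ satisfy*
$$\operatorname{Mem}(G)+\big|\mathbb EG-\bar{\mathbb E}G\big|\le C\sqrt I.\tag{2}$$

No bound is assumed on $n_\lambda$, $f_\lambda$, $\Gamma_\lambda$, $\Gamma_\lambda^{-1}$, the derivatives of $f_a$, or the times $t_i$.

The main step is the following approximate intertwining of the system with its reflex. Exact intertwinings are the classical route to Markov functions of Markov processes [16, 17].

**Observation 3.** *Under the assumptions of Theorem 1, for all $\tau\ge0$, all smooth $g(y)$, and all measurable $\chi(x)$ with $|\chi|\le1$,*
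$$\Big|\,\mathbb E\big[g(y_{-\tau})\chi(x_0)\big]-\mathbb E\big[(e^{\tau\check L}g)(y_0)\chi(x_0)\big]\Big|\le C\sqrt I\,\|g\|_{W^{2,r}}.$$
*Moreover, $\|e^{\tau\check L}g\|_{W^{2,r}}\le C\|g\|_{W^{2,r}}$. The constant depends only on the environment and $K$.*

*Proof.* See Appendix C. The two expectations would agree if $(e^{t\check L}g)\,p^*$ solved the Fokker–Planck equation of (1). The main obstruction is a current in the blanket directions. Condition 3 lets us solve the stationary equation for this current in terms of $p^*-p'$. The resulting expression contains the generator of the internal dynamics, on which we have no bound. We cancel that term by adding a corrector of size $\sqrt I$. ∎

*Proof of Theorem 1.* Put $t_{n+1}=0$ and $g_{n+1}=1$. Define
$$H_1=g_1,\qquad H_{i+1}=g_{i+1}\,e^{(t_{i+1}-t_i)\check L}H_i.$$
These functions are bounded in $W^{2,r}$. The last one, $\hat G=H_{n+1}$, satisfies $\hat G(y_0)=\bar{\mathbb E}[G|y_0]$.

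Consider $\mathbb E[G\chi(x_0)]$ with $|\chi|\le1$. For $i=1,\dots,n$ in turn, use Observation 3 to move the factor $H_i$ from time $t_i$ to time $t_{i+1}$. The test function is the conditional expectation of the remaining factors given $x_{t_{i+1}}$, which is bounded by one. Taking the supremum over $\chi$ gives
$$\mathbb E\,\big|\,\mathbb E[G|x_0]-\hat G(y_0)\big|\le C\sqrt I.\tag{3}$$

By (3), Observation 1 and Pinsker's inequality, $\mathbb E[G|z_0]$ is within $C\sqrt I$ in $L^1$ of $\int\hat G(\psi,b_0)\,\bar p(\psi|b_0)\,d\psi$. This is a function of $b_0$, so $\mathbb E[G|b_0]$ is at least as close to it. This bounds $\operatorname{Mem}(G)$. Finally,
$$|\mathbb EG-\bar{\mathbb E}G|\le C\sqrt I+\|p^*(y)-\bar p\|_{L^1}\le C'\sqrt I.\qquad∎$$

**Observation 4.**

*(i) In every environment there are an observable $G$ of order one and agents of strength zero, indexed by small $\eta>0$, with $I\le C\eta^2$ and $\operatorname{Mem}(G)\ge c\eta$, where $c>0$. So the exponent $1/2$ in (2) cannot be increased.*

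*(ii) There are environments in which $s$ depends on $\psi$ and every agent has $I=0$. So Condition 3 cannot simply be omitted.*

*Proof.* By example; see Appendix D. ∎

## 4. Unbounded Action

The noise on $a$ has fixed intensity, so strength determines how precisely an agent can position its active coordinates. A strong agent can write its internal state into the fine digits of $a$. The environment barely responds to these digits, but conditioning on $a$ reveals them. Packing several variables into the digits of one is an old idea; see Shannon [18]. The task here is to do it with smooth stationary dynamics, without creating new information about $\psi$.

**Theorem 2.** *Fix any environment and any agent. For every $\epsilon\in(0,1)$ there are a new agent, with internal coordinates $\tilde\lambda=(s',a',\lambda)$, and a smooth variational density $q(\psi|\tilde\lambda)$ with the following properties. Expectations and $p^*$ refer to the new system.*

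*(i) **Imitation.** For every $T$, the law of $(\psi,s,a',\lambda)$ on $[0,T]$ has relative entropy at most $\epsilon(1+T)$ with respect to the original law of $(\psi,s,a,\lambda)$. Also, $\mathbb E\operatorname{dist}(a,a')\le\epsilon$.*

*(ii) **Blanket.** $I(\Psi;\tilde\Lambda\,|\,S,A)\le\epsilon$.*

*(iii) **Inference.** $\mathbb E\,D_{KL}\big[q(\Psi|\tilde\lambda)\,\|\,p^*(\Psi|s,a,\tilde\lambda)\big]\le\epsilon$.*

*(iv) **Inference from the blanket.** There is a function $\hat\lambda(s,a)$ with $\mathbb E\operatorname{dist}(\hat\lambda,\tilde\lambda)\le\epsilon$, and (iii) also holds with $q(\Psi|\hat\lambda)$ in place of $q(\Psi|\tilde\lambda)$.*

*The strength of the new agent is at most $C\epsilon^{-8(n_a+n_\lambda+3)}$, where $C$ depends only on the original system.*

*Proof.* By construction; see Appendix E. The new agent runs the old one internally, with $a'$ as its virtual active coordinate. The real $a$ tracks a code word for $(a',\lambda)$ that lies close to $a'$, and $s'$ tracks $s$. The tracking drift is chosen so that (F2) gives a bound independent of the code. ∎

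The divergence in (iii) is the one that [1] claimed to vanish and that [5] showed can be arbitrarily large.

## 5. Interpretation

We say that behaviours converge if their finite-dimensional distributions converge weakly.

**Observation 5.** *Let the environment be revealing at every strength.*

*(i) If a sequence of agents has bounded strength and $I\to0$, every limit of their behaviours is a Markov process.*

*(ii) The behaviour of every agent is the limit of the behaviours of a sequence with $I\to0$.*

*(iii) Some agents of strength one have behaviours that are not Markov.*

*Proof.* (i) Let $G$ be an observable, and let $G'$ be a similar product at non-negative times. By (3) and the Markov property of $x$,
$$\mathbb E[GG']-\mathbb E[\hat G(y_0)G']\to0.$$
The functions $\hat G$ are bounded in $W^{2,r}$, so a subsequence converges uniformly. In the limit, the conditional expectation of $G$ given the present and future is therefore a function of $y_0$. Together with stationarity, this is the Markov property.

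(ii) This follows from Theorem 2(i) and (ii).

(iii) See Appendix D. ∎

So the content of an approximate blanket depends on the strength of action.

With bounded strength, in a revealing environment, the assumption is restrictive and can be tested from the outside. Inequality (2) gives
$$I\ge c\,\inf_{|\alpha|\le K}\ \sup_{G\text{ of order }n}\big|\mathbb EG-\bar{\mathbb E}_\alpha G\big|^2,$$
where $\bar{\mathbb E}_\alpha$ refers to the reflex with drift $\alpha$. The right side depends on the agent only through its behaviour. History-dependent behaviour therefore forces a definite violation of the blanket, whatever mechanism produces it. An agent that accumulates evidence in its internal coordinates pays in the same way, through $I\ge c\operatorname{Mem}(G)^2$.

Without a bound on strength, an approximate blanket and approximately correct beliefs are jointly compatible with every behaviour, up to arbitrarily small error. They then exclude nothing that an observer with finite resolution could detect in a finite time.

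## 6. Consequences for Later Formulations

The formulations in [2–4] parameterise beliefs by a function of the blanket, namely the most likely or the expected internal state. It was asked in [5] whether it is then the blanket, rather than the interior, that holds the beliefs. Both theorems support this reading. In Theorem 1 the interior adds almost nothing to the blanket. In Theorem 2 the beliefs can be read from the blanket. We do not claim that $\hat\lambda$ is exactly the conditional mode. Nor does Theorem 2 assert the gradient identities of the Free Energy Lemma.

The arguments in [9, 10] appeal to high dimension. The constant in Theorem 1 is independent of $n_\lambda$. So, in a fixed revealing environment and at fixed strength, adding internal coordinates cannot reconcile memory with small $I$. The constant does depend on the environment, and we make no claim about limits in which $d$ grows.

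Blankets defined by conditioning on whole paths [11, 12] are not affected by these results.

## 7. Conclusions

For smooth sensorimotor systems on a torus, weakening the statistical blanket to an approximate one has two very different outcomes. With bounded action in a generic environment, it forces the agent to be nearly a reflex, and it bounds memory at the optimal rate $\sqrt I$. With unbounded action, it can be combined with accurate beliefs and with an arbitrarily good imitation of any behaviour.

Our proofs use a compact state space and non-degenerate noise. The constant in Theorem 1 is not explicit and may be large, in particular for the small perturbations used to prove density. Its best dependence on $K$ remains open.

## Appendix A. The Reversed Drift

In Appendices A–C, "bounded" means bounded uniformly over smooth $\alpha$ with $|\alpha|\le K$. All functions are smooth, but derivatives of $\alpha$ must not enter any constant.

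Let $m(b)$ be the invariant density of $\Delta_b+\alpha\cdot\nabla_a$. Define
$$w=\bar p/m,\qquad \gamma(b)=2\nabla_b\ln m-(0,\alpha),\qquad u=2\nabla_b\ln w-(f_s,0).$$
Then
$$\beta_b=\gamma+u,\qquad \beta_\psi=2\nabla_\psi\ln w-f_\psi.$$
Since $\gamma$ does not depend on $\psi$, Condition 3 is a statement about $u$.

By (F3), $w$ is bounded above and below, and $\gamma$ is bounded in $L^r$. Put $f^e=(f_\psi,f_s,0)$. Substituting $\bar p=mw$ into the stationary equation and using the equation for $m$ gives
$$\Delta w+\gamma\cdot\nabla_bw-\operatorname{div}(f^ew)-\tfrac12(\gamma_s\cdot f_s)\,w=0.\tag{4}$$
By (F4), $w$ and $\ell=\ln w$ are bounded in $W^{2,r}$. Hence $u$ and $\beta_\psi$ are bounded in $W^{1,r}$. In terms of $\ell$, equation (4) reads
$$2\Delta\ell+\gamma\cdot u=2\big(\operatorname{div}f^e+f^e\cdot\nabla\ell-|\nabla\ell|^2\big).\tag{5}$$
The right side is bounded in $W^{1,r}$.

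## Appendix B. Proof of Observation 2

For each blanket coordinate $b_j$, choose an external coordinate $\psi_{i(j)}$ that it may read (if sensory) or drive (if active). Fix an integer $N\ge1$. For a large integer $\kappa$, put
$$\theta_j=j\kappa^2\psi_{i(j)}+\kappa b_j,$$
$$\eta_a=\kappa^{-2N-2}\sum_{j\text{ active}}\cos\theta_j,\qquad\eta_s=\kappa^{-2N-2}\sum_{j\text{ sensory}}\cos\theta_j.$$
Let $f^0$ range over a bounded set of environments in $C^{N+1}$ with the given wiring. Consider the environment
$$f_\psi=f^0_\psi+\nabla_\psi\eta_a,\qquad f_s=f^0_s-2\nabla_s\eta_s.\tag{6}$$
It respects the wiring, and the perturbation tends to zero in $C^{N-1}$. The estimates below are uniform in $\kappa$, $f^0$ and $\alpha$.

Write the corresponding solution of (4) as $w=e^{\eta_a}v$. Then $v$ is bounded above and below, and
$$\Delta_\psi w-\operatorname{div}_\psi(f_\psi w)=\operatorname{div}_\psi\!\big(e^{\eta_a}(\nabla_\psi v-f^0_\psi v)\big).$$
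So the term $\Delta_\psi\eta_a$ cancels, and (4) becomes $\Delta v+c_1\cdot\nabla v+c_0v=0$. The coefficients are affine in $\gamma$, and polynomial in $f^0$, $\nabla f^0$, $\nabla\eta_a$, $\nabla_b\eta_s$, $\Delta_b\eta_a$ and $\Delta_b\eta_s$.

All $\psi$-derivatives of these coefficients up to order $N$ are therefore bounded in $L^r$. Differentiate the equation in $\psi$ and apply (F4) inductively. This shows that all $\psi$-derivatives of $v$ up to order $N$ are bounded in $C^{1,3/4}$.

Now
$$u=u^0+2\nabla_b(\eta_a+\eta_s),\qquad u^0=2\nabla_b\ln v-(f^0_s,0).$$
The $\psi$-derivatives of $u^0$ up to order $N$ are bounded in $C^{3/4}$. Its Fourier coefficient in $\psi$, at frequency $j\kappa^2$ in the direction $\psi_{i(j)}$, is therefore $O(\kappa^{-2N-3/2})$, uniformly in $b$.

On the other hand,
$$\xi\cdot2\nabla_b(\eta_a+\eta_s)=-2\kappa^{-2N-1}\sum_j\xi_j\sin\theta_j,$$
whose coefficient at that frequency has modulus $\kappa^{-2N-1}|\xi_j|$. Given a unit vector $\xi$, choose $j$ with $|\xi_j|\ge n_b^{-1/2}$. For large $\kappa$, Bessel's inequality gives
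$$\operatorname{Var}_\psi(\xi\cdot u)\ge\frac{\kappa^{-4N-2}}{4n_b}.$$
So (6) is revealing at strength $K$.

Finally, let $f^0$ range over the open unit $C^{N+1}$ ball around a given environment. For large $\kappa$, the translate of this ball by the perturbation consists of revealing environments. Its centre approaches the given environment in $C^{N-1}$. Since $N$ is arbitrary, the interior of the revealing set is dense. ∎

## Appendix C. Proof of Observation 3

Normalise $\|g\|_{W^{2,r}}=1$ and put $g_t=e^{t\check L}g$.

On functions of mean zero, $e^{t\check L}$ decays exponentially in $L^2(\bar p)$, by the Poincaré inequality. Interpolation with $L^\infty$ gives exponential decay in $L^r$. Apply this to $g-\int g\bar p$ and to $\check Lg$, and then use (F4). We obtain
$$\Big\|g_t-\int g\,\bar p\Big\|_{W^{2,r}}\le Ce^{-ct}.\tag{7}$$
This proves the second claim of the observation.

### C.1. A frame that gains one derivative

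The fields $u$ and $\nabla_bg_t$ have only one controlled derivative, and we need two. Their rough parts have the same form, and a version of Zvonkin's transformation [19] removes both.

For fields $X(y)\in\mathbb R^{n_b}$, define
$$\mathcal TX=\Delta_yX+\nabla_b(\gamma\cdot X).$$
Apply $\nabla_b$ to (5), and to the equation
$$\partial_tg_t=\Delta g_t+\gamma\cdot\nabla_bg_t+\beta_\psi\cdot\nabla_\psi g_t+u\cdot\nabla_bg_t.$$
This gives
$$\|\mathcal Tu\|_{L^r}\le C,\qquad\|(\partial_t-\mathcal T)\nabla_bg_t\|_{L^r}\le Ce^{-ct}.\tag{8}$$

Let $\phi_j(b)$ solve $(M-\Delta-\gamma\cdot\nabla)\phi_j=\gamma_j$. Let $\Phi$ be the matrix with columns $\Phi_j=e_j+\nabla\phi_j$.

The norm of $\nabla(M-\Delta)^{-1}:L^r\to L^\infty$ tends to zero as $M\to\infty$. We can therefore fix $M$, independently of $\alpha$, so that $|\Phi-\mathrm{Id}|\le1/2$. By (F4), $\Phi$ and $\Phi^{-1}$ are bounded in $W^{1,r}$. The equation for $\phi_j$ gives $\mathcal T\Phi_j=M\nabla\phi_j$.

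For $X=\Phi Y$, the product rule gives
$$\mathcal TX-\Phi\Delta Y=\sum_j\Big(MY_j\nabla\phi_j+2(\nabla_bY_j\cdot\nabla_b)\Phi_j+(\gamma\cdot\Phi_j)\nabla_bY_j\Big).$$
Hence
$$\|\mathcal TX-\Phi\Delta Y\|_{L^{r/2}}\le C\|X\|_{W^{1,r}}.\tag{9}$$

We draw two consequences. Write $[F]=\|F\|_{C^1}+\|F\|_{H^2}$.

First, (8) and (9) show that $\tilde u=\Phi^{-1}u$ is bounded in $W^{2,r/2}$. This space is an algebra and embeds in $C^1$. By Condition 3, the covariance matrix $\Sigma(b)$ of $\tilde u$ under uniform $\psi$ is uniformly positive definite. So the field $h=\Sigma^{-1}(\tilde u-\int\tilde u\,d\psi)$ satisfies
$$[h]\le C,\qquad\int h\,d\psi=0,\qquad\int h\,u^\top d\psi=\Phi^\top.\tag{10}$$
This is the only use of Condition 3.

Second, put $Y_t=\Phi^{-1}\nabla_bg_t$. By (7)–(9),
$$\|Y_t\|_{W^{1,r}}+\|(\partial_t-\Delta)Y_t\|_{L^{r/2}}\le Ce^{-ct}.$$
On each interval $[j,j+1]$, the energy estimate for the heat equation controls $Y$ in $L^2_tH^2_y$ and $\partial_tY$ in $L^2_tL^2_y$. Duhamel's formula, with $r=4d$, gives
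$$\|\nabla Y_t\|_\infty\le Ce^{-cj}\Big((t-j)^{-1/8}+\int_j^t(t-t')^{-3/4}dt'\Big).$$
Therefore the quantity $B(t)=[Y_t]+\|\partial_tY_t\|_{L^2}+\|\nabla g_t\|_{W^{1,r}}$ satisfies
$$\|B\|_{L^2(j,j+1)}\le Ce^{-cj},\qquad j=0,1,2,\dots\tag{11}$$

### C.2. A norm for error terms

Let $\mu(x)=p^*(x)+p^*(z)$. Its $y$-marginal is bounded, by (F1) and (F3). For functions $e(x)$, define
$$\|e\|_*^2=\int\frac{|e|^2}{\mu}\,dx,$$
$$\|e\|_-=\inf\big\{\|e_0\|_{L^1}+\|e_1\|_*:\ e=e_0+\operatorname{div}_ye_1\big\}.$$
For $F=F(y)$, Cauchy–Schwarz and the product rule give
$$\begin{aligned}\|Fe\|_{L^1}&\le C\|F\|_{L^2}\|e\|_*,\\ \|\nabla_ye\|_-&\le C\|e\|_*,\\ \|Fe\|_-&\le C\big(\|F\|_\infty+\|\nabla F\|_{L^2}\big)\|e\|_-.\end{aligned}\tag{12}$$
Averaging over $\psi$ is bounded in both norms, because $\mu\ge p^*(z)$ and
$$\Big|\int e\,d\psi\Big|^2\le2p^*(z)\int\frac{|e|^2}{\mu}\,d\psi.$$
Finally, for smooth $|\chi|\le1$, integration by parts and (F3) give
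$$\Big|\int\chi\,e\,\bar p\,dx\Big|\le C\big(1+\|\nabla_y\chi\|_{L^2(\mu)}\big)\|e\|_-.\tag{13}$$
None of these constants involves $n_\lambda$.

### C.3. Solving the stationary equation for the current

Put
$$\rho=p^*/\bar p,\qquad\rho_0=p'/\bar p=p^*(z)/\bar p(b),\qquad\rho_1=\rho-\rho_0.$$
The function $\rho_0$ does not depend on $\psi$. Since $p^*+p'\le C\mu$, Observation 1 gives
$$\|\rho_1\|_*^2\le C\int\frac{(p^*-p')^2}{p^*+p'}\le2C\,D_{KL}[p^*\|p']\le C'I.\tag{14}$$

Let $L$ be the generator of (1), let $L_\lambda$ be its part acting on $\lambda$, and let a dagger denote the formal adjoint. Put $k(z)=(0,f_a-\alpha)\in\mathbb R^{n_b}$, so that $|k|\le2K$. Define
$$\mathcal De=\nabla_be-\tfrac12ke,$$
$$\mathcal Ke=\Delta_be+\gamma\cdot\nabla_be-m^{-1}\operatorname{div}_b(mke)+L_\lambda^\dagger e.$$
The operator $\mathcal K$ contains all of the internal dynamics, and its coefficients do not depend on $\psi$.

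Since $k$ has no sensory component, $k\cdot\nabla_b\ell=k\cdot u/2$. Using this and the stationarity of $\bar p$, we find
$$\mathcal Me:=\bar p^{-1}L^\dagger(\bar pe)=\Delta_\psi e+\beta_\psi\cdot\nabla_\psi e+u\cdot\mathcal De+\mathcal Ke.\tag{15}$$
For $F=F(y)$ we have the product rules
$$\mathcal K(Fe)-F\mathcal Ke=(\Delta_bF+\gamma\cdot\nabla_bF)e+2\nabla_bF\cdot\mathcal De,\tag{16}$$
$$\mathcal M(Fe)-F\mathcal Me=(\check LF)e+2\nabla_\psi F\cdot\nabla_\psi e+2\nabla_bF\cdot\mathcal De.\tag{17}$$
By (12), $\|\mathcal De\|_-\le C\|e\|_*$, and the right side of (16) has $\|\cdot\|_-$ norm at most $C[F]\,\|e\|_*$.

Define
$$\zeta(z)=\int h\rho_1\,d\psi\in\mathbb R^{n_b}.$$
By (14), $\|\zeta\|_*\le C\sqrt I$.

Stationarity of $p^*$ says that $\mathcal M\rho=0$. Multiply this by $h$ and integrate over $\psi$. By (10), the contribution of $\rho_0$ is exactly $\Phi^\top\mathcal D\rho_0$. Hence
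$$\Phi^\top\mathcal D\rho_0+\mathcal K\zeta=\int\Big(\mathcal K(h\rho_1)-h\mathcal K\rho_1-(\Delta_\psi h)\rho_1-h\,\beta_\psi\cdot\nabla_\psi\rho_1-h\,u\cdot\mathcal D\rho_1\Big)d\psi.$$
The first two terms on the right are controlled together by (16), and the others by (12). With (10) and (14), this gives
$$\big\|\Phi^\top\mathcal D\rho_0+\mathcal K\zeta\big\|_-\le C\sqrt I.\tag{18}$$

### C.4. The corrector

Set
$$R_t=g_t\rho+2Y_t\cdot\zeta.$$
By (17), $\mathcal M\rho=0$ and $\nabla_bg_t=\Phi Y_t$,
$$(\mathcal M-\partial_t)(g_t\rho)=2Y_t\cdot\Phi^\top\mathcal D\rho_0+2\nabla_\psi g_t\cdot\nabla_\psi\rho_1+2\nabla_bg_t\cdot\mathcal D\rho_1.$$
By (15),
$$\begin{aligned}(\mathcal M-\partial_t)(Y_t\cdot\zeta)={}&Y_t\cdot\mathcal K\zeta+\big(\mathcal K(Y_t\cdot\zeta)-Y_t\cdot\mathcal K\zeta\big)\\&+u\cdot\mathcal D(Y_t\cdot\zeta)+\big((\Delta_\psi+\beta_\psi\cdot\nabla_\psi-\partial_t)Y_t\big)\cdot\zeta.\end{aligned}$$

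In $(\mathcal M-\partial_t)R_t$, the leading terms of these two identities combine into $2Y_t\cdot(\Phi^\top\mathcal D\rho_0+\mathcal K\zeta)$, which (18) controls. Every other term is controlled by (12), (14) and (16). Therefore
$$\|(\mathcal M-\partial_t)R_t\|_-\le C\sqrt I\,B(t).\tag{19}$$

### C.5. Duality

By approximation we may take $\chi$ smooth. Put $\chi_t=e^{tL}\chi$, so that $|\chi_t|\le1$.

Regard $\pi=p^*(z)$ as a density on the whole torus. By (F1), it is invariant for $L-V\cdot\nabla_y$, where
$$V=\big(f_\psi,\ f_s-\mathbb E[f_s|z],\ 0\big)$$
is bounded. Thus
$$\frac d{dt}\int\chi_t^2\,\pi=2\int\big(\chi_tV\cdot\nabla_y\chi_t-\nabla\chi_t\cdot\Gamma\nabla\chi_t\big)\pi\le\int\big(|V|^2-|\nabla_y\chi_t|^2\big)\pi.$$
The same holds for $\pi=p^*(x)$ with $V=0$. So the integral of $\|\nabla_y\chi_t\|^2_{L^2(\mu)}$ over any time interval of length at most one is bounded.

Now
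$$\frac d{dt}\int\chi_{\tau-t}R_t\,\bar p\,dx=-\int\chi_{\tau-t}\,\big((\mathcal M-\partial_t)R_t\big)\,\bar p\,dx.$$
Integrate over $[0,\tau]$. Apply (13) and (19), then Cauchy–Schwarz on each unit interval, then (11). This gives
$$\Big|\int\chi R_\tau\,\bar p\,dx-\int\chi_\tau R_0\,\bar p\,dx\Big|\le C\sqrt I\sum_{j\ge0}e^{-cj}.$$
At each endpoint the corrector $2Y_t\cdot\zeta$ contributes at most $C\sqrt I$, by (12). The remaining terms are
$$\int\chi\,g_\tau\,p^*=\mathbb E[g_\tau(y_0)\chi(x_0)],\qquad\int\chi_\tau\,g\,p^*=\mathbb E[g(y_{-\tau})\chi(x_0)].$$
This proves the observation. ∎

## Appendix D. Examples for Observations 4 and 5

**Observation 4(i).** Take $n_\lambda=1$, $\Gamma_\lambda=1$, $f_a=0$ and $f_\lambda=-\eta\cos a_1\sin\lambda$. The process $y$ is autonomous, and its law does not depend on $\eta$. Apply (F2) with $\pi=\bar p(y)$, and the logarithmic Sobolev inequality on the circle. This gives
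$$I\le I(Y;\Lambda)\le C\eta^2.$$

Condition on the whole path of $y$. Itô's formula for $\cos2\lambda$ shows that its conditional mean is $O(\eta)$. Itô's formula for $\cos\lambda$ then gives
$$\mathbb E[\cos\lambda_0\,|\,y\text{-path}]=\tfrac\eta2Z+O(\eta^2),\qquad Z=\int_0^\infty e^{-\tau}G_\tau\,d\tau,$$
where $G_\tau=\cos a_1(-\tau)$. Consequently
$$\operatorname{Mem}(G_\tau)\ge\big|\mathbb E\big[\cos\lambda_0\,(G_\tau-\mathbb E[G_\tau|b_0])\big]\big|\ge\tfrac\eta2\,\big|\mathbb E\operatorname{Cov}(Z,G_\tau|b_0)\big|-C\eta^2.$$

The integral of $e^{-\tau}\,\mathbb E\operatorname{Cov}(Z,G_\tau|b_0)$ over $\tau$ is $\mathbb E\operatorname{Var}(Z|b_0)$. This is positive. Indeed, given $b_0$ and the path before time $-1$, the law of $a$ on $[-1,0]$ is equivalent to that of a Brownian bridge. So the covariance is non-zero for some $\tau$, and we take $G=G_\tau$.

**Observation 4(ii).** We use an intertwining of two Brownian motions, of the kind constructed in [17]. Let $n_\psi=n_s$, let $\omega$ be a non-constant smooth positive density on the torus, and put
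$$f_\psi=0,\qquad f_s=2\nabla_s\ln\omega(\psi-s).$$
For any function $\nu(z)$,
$$(\Delta_\psi+\Delta_s)(\omega\nu)-\operatorname{div}_s(f_s\,\omega\nu)=\omega\,\Delta_s\nu.$$
Hence $p^*=\omega(\psi-s)\nu(z)$, where $\nu$ is the invariant density of the agent driven by a Brownian $s$. So $I=0$ for every agent, including those in part (i), which have positive memory.

**Observation 5(iii).** Let $\lambda$ be a Brownian motion on the circle with diffusivity $\Gamma_\lambda$, and let $f_a=e_1\cos\lambda$.

If $y$ were Markov, it would be the diffusion with drift $(f_\psi,f_s,\mathbb E[f_a|y])$. This drift is bounded independently of $\Gamma_\lambda$. By the Poincaré inequality in (F3), the net angle travelled by $a_1$ in time $T$ would have variance at most $CT$, uniformly in $\Gamma_\lambda$.

But as $\Gamma_\lambda\to0$ this variance tends to $T^2/2+2T$. Taking $T$ large and then $\Gamma_\lambda$ small gives a contradiction.

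## Appendix E. Construction for Theorem 2

Let $p_0$ be the ergodic density of the original system. In this appendix, constants depend only on that system. Put
$$v=(a',\lambda),\qquad z'=(s,v),\qquad o=(a,s'),\qquad n=n_a+n_\lambda.$$

### E.1. The code

For a large integer $N$, divide the torus of $v$ into $N^n$ equal cubes with centres $v^i=(a^i,\lambda^i)$, $0\le i<N^n$. The *core* of a cube consists of its points at distance at least $N^{-2}$ from its boundary. The complement of the cores has measure at most $C/N$.

Define the code words
$$c^i=a^i+2\pi i\,N^{-n-1}e_1.$$
Their first coordinates are distinct modulo $2\pi/N$, and any two code words are at least $2\pi N^{-n-1}$ apart. Let $\operatorname{Dec}(a)=v^i$, where $c^i$ is a code word nearest to $a$.

Mollify the indicators of the cubes with a kernel of radius $N^{-2}$, obtaining a partition of unity $(\vartheta_i)$. Put
$$\Theta_a(v)=a'+\sum_i\vartheta_i(v)\,(c^i-a'),\qquad\Theta(z')=(\Theta_a(v),\,s).$$
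Here $c^i-a'$ denotes the shortest representative, which is $O(1/N)$ on the support of $\vartheta_i$. Then $\Theta_a=c^i$ on the $i$-th core, and
$$\operatorname{dist}(\Theta_a,a')\le C/N,\qquad|\nabla\Theta|\le CN,\qquad|\nabla^2\Theta|\le CN^3.$$

### E.2. The agent

Let $\mathcal N$ be the wrapped Gaussian density on the torus of $o$, with covariance $\sigma^2\,\mathrm{Id}$ and $\sigma=N^{-n-2}$. It inherits the Gaussian logarithmic Sobolev inequality, with constant $\sigma^2/2$. Its defining series gives $|\nabla\ln\mathcal N|\le C\sigma^{-2}$.

The coordinates $a'$ and $s'$ receive unit noise, and $\lambda$ keeps its original noise. Give $a'$ the drift $f_a(s,a',\lambda)$ and $\lambda$ the drift $f_\lambda(s,a',\lambda)$. Give $o$ the drift
$$F_o=\big(\mathrm{Id}+\nabla\Theta\,\Gamma'\,\nabla\Theta^\top\big)\,(\nabla\ln\mathcal N)(o-\Theta)-\Gamma':\nabla^2\Theta,\tag{20}$$
where $\Gamma'$ is the noise matrix of $z'$. Condition 1 holds, and the strength is at most $CN^{2n+6}$.

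The drift (20) is chosen so that $\pi=\mathcal N(o-\Theta(z'))$ satisfies
$$\Delta_o\pi+\Gamma':\nabla^2_{z'}\pi=\operatorname{div}_o(F_o\pi),$$
as the chain rule shows. So $\pi$ is invariant for the system in which the drifts of $\psi$ and $z'$ are switched off. Those drifts are bounded independently of $N$.

By (F2), $\mathbb E|\nabla_o\ln(p^*/\pi)|^2\le C$. The logarithmic Sobolev inequality for $\mathcal N$ gives
$$I(\Psi;O|Z')\le\mathbb E\,D_{KL}\big[p^*(O|\psi,z')\,\|\,\mathcal N(\cdot-\Theta(z'))\big]\le C\sigma^2.\tag{21}$$
By the inequalities of Pinsker and Chebyshev,
$$\mathbb P\big(\operatorname{dist}(o,\Theta)>N^{-n-1}\big)\le CN^{-2}.\tag{22}$$
In particular, $\mathbb E\operatorname{dist}(a,a')^2$ and $\mathbb E\operatorname{dist}(s,s')^2$ are at most $CN^{-2}$.

### E.3. Imitation

The drift of $(\psi,z')$ differs from the original drift only because the environment reads $a$ instead of $a'$. The mean square of the difference is at most $CN^{-2}$. By (F1), (F2) and the logarithmic Sobolev inequality for $p_0$,
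$$D_{KL}[p^*(\Psi,Z')\|p_0]\le CN^{-2}.\tag{23}$$
Girsanov's theorem and the data processing inequality then bound the relative entropy on $[0,T]$ by $C(1+T)N^{-2}$.

By (23) and Pinsker's inequality, $v$ lies outside the cores with probability at most $C/N$. Together with (22), this gives
$$\mathbb E\operatorname{dist}(\operatorname{Dec}(a),v)\le C/N.$$
Define $\hat\lambda(s,a)=(s,\operatorname{Dec}(a))$. Both $\hat\lambda$ and $\tilde\lambda=(s',v)$ are then within $C/N$ of $z'$ in mean.

### E.4. Blanket and inference

Let $q(\psi|\cdot)=p_0(\psi|z=\cdot)$. The function $\ln q$ is Lipschitz. Write $P(\psi)=p^*(\psi|z',o)$ for the posterior in the new system. For $\hat z$ equal to either $\hat\lambda$ or $\tilde\lambda$,
$$\mathbb E\,D_{KL}[P\|q(\Psi|\hat z)]=I(\Psi;O|Z')+\mathbb E\ln\frac{p^*(\psi|z')}{q(\psi|z')}+\mathbb E\ln\frac{q(\psi|z')}{q(\psi|\hat z)}\le\frac CN.\tag{24}$$
The three terms are bounded by (21), by (23), and by the Lipschitz property, respectively.

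Among densities for $\psi$ that depend only on $(s,a)$, the conditional density $p^*(\psi|s,a)$ minimises the left side of (24). The minimum is $I(\Psi;\tilde\Lambda|S,A)$. Taking $\hat z=\hat\lambda$ shows that this is at most $C/N$.

It remains to reverse the divergence in (24). We first show that
$$\mathbb E\int P(\psi)^{-2}\,d\psi\le C.\tag{25}$$

Let $\mathbb Q$ be the law on $[0,1]$ with the same initial distribution but with $f_\psi$ and $f_s$ removed. Under $\mathbb Q$, Condition 1 makes $\psi_1-\psi_0$ independent of $(\psi_0,z'_1,o_1)$. So the conditional density of $\psi_1$ given $(z'_1,o_1)$ is at least some $c>0$.

Let $D$ be the density of $p^*$ relative to the law at time one under $\mathbb Q$. The removed drifts are bounded independently of $N$. By Girsanov's theorem and Jensen's inequality, so is each positive and negative moment of $D$. Bayes' formula gives
$$P\ge c\,D\big/\mathbb E_{\mathbb Q}[D|z',o].$$
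The left side of (25) is therefore at most $c^{-3}\,\mathbb E_{\mathbb Q}\big[D^{-2}\,\mathbb E_{\mathbb Q}[D|z',o]^3\big]$, which is bounded by Cauchy–Schwarz.

Now write $q=q(\psi|\hat z)$, which is bounded. Using $D_{KL}[q\|P]\le\int(q-P)^2/P$ and Cauchy–Schwarz,
$$\mathbb E\,D_{KL}[q\|P]\le\Big(\mathbb E\int|q-P|\,d\psi\Big)^{1/2}\Big(\mathbb E\int\frac{|q-P|^3}{P^2}\,d\psi\Big)^{1/2}\le CN^{-1/4}.$$
The first factor is bounded by (24) and Pinsker's inequality, and the second by (25).

Taking $N$ to be a sufficiently large multiple of $\lceil\epsilon^{-4}\rceil$ gives (i)–(iv) and the bound on strength. ∎
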